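# Bounds on the Expected Distortion of Joint Source-Channel Coding with Entanglement and Non-Signaling Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical memoryless source is sent over a classical memoryless channel by terminals that may share entanglement. This does not change the limiting distortion. We ask whether it changes how fast the optimal expected distortion approaches that limit with the blocklength $n$. For uniform bits over a binary symmetric channel, with bandwidth expansion above one and positive limiting distortion, we show that the $\Omega(n^{-1/2})$ bound of Kochman, Ordentlich and Polyanskiy survives entanglement of any finite dimension. Non-signaling correlations, in contrast, reduce this gap to $\Theta(1/n)$. We then give a finite source and a channel with strictly positive transition probabilities for which the unassisted gap is $\Omega(n^{-1/2})$, while entanglement removes it at blocklength one. The construction also shows that no algorithm can tell, from a description of a source-channel pair, whether the entanglement-assisted gap is identically zero or $\Omega(n^{-1/2})$.

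## I. Introduction

Nonlocal correlations have little effect on the basic asymptotics of point-to-point communication. Entanglement does not increase the capacity of a classical channel [2]. Even non-signaling codes obey the meta-converse [3], [4], from which the usual second-order converses follow. Networks behave differently: entanglement can enlarge the capacity region of a classical multiple access channel [5].

Kochman, Ordentlich and Polyanskiy [1] found a point-to-point problem with a network hidden in it. They showed that the expected distortion of joint source-channel coding (JSCC) can stay $\Omega(n^{-1/2})$ above its limit, because a good code must serve several empirical channels at once, as a broadcast code does. This paper asks whether that penalty persists when the terminals share nonlocal correlations.

Let $S^m$ be i.i.d. with a full-support law $P_S$. Let $W$ be a memoryless channel of capacity $C$, used $n=\rho m$ times, and let $d$ be a finite distortion measure, extended additively to sequences. All alphabets are finite and $\rho$ is fixed. A *code* is a conditional law $\mathsf K(x^n,\hat s^m|s^m,y^n)$ from one of three classes.

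* *Non-signaling* (NS): the marginal of $x^n$ does not depend on $y^n$, and the marginal of $\hat s^m$ does not depend on $s^m$.
* *Entanglement-assisted* (E): the terminals share a quantum state of arbitrary finite dimension. The encoder obtains $x^n$ from a measurement of its part that depends on $s^m$. The decoder obtains $\hat s^m$ from a measurement of its part, denoted $B$, that depends on $y^n$.
* *Unassisted* (C): as above, with no shared state.

A code induces the joint law
$$P=P_S^m(s^m)\,W^n(y^n|x^n)\,\mathsf K(x^n,\hat s^m|s^m,y^n).$$
Let $D_\infty$ be the distortion-rate function of the source at rate $\rho C$. For each class $\mathsf R$ define
$$\Delta_n^{\mathsf R}=\inf_{\mathsf K\in\mathsf R}\frac1m\mathbb E\,d(S^m,\hat S^m)-D_\infty .$$
Then $0\le\Delta_n^{\rm NS}\le\Delta_n^{\rm E}\le\Delta_n^{\rm C}$. For the pairs studied here, separate source and channel coding gives $\Delta_n^{\rm C}=O(\sqrt{\log n/n})$ [1, Sec. VII].

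We show that each of the last two inequalities can hide a polynomial difference. In the table, $\tilde\Theta(n^{-1/2})$ means between $\Omega(n^{-1/2})$ and $O(\sqrt{\log n/n})$.

| Pair | $\Delta_n^{\rm C}$ | $\Delta_n^{\rm E}$ | $\Delta_n^{\rm NS}$ |
|---|---|---|---|
| Binary symmetric, $\rho>1$, $D_\infty>0$ | $\tilde\Theta(n^{-1/2})$ [1] | $\tilde\Theta(n^{-1/2})$ | $\Theta(1/n)$ |
| Pair of Corollary 1 | $\tilde\Theta(n^{-1/2})$ | $0$ | $0$ |

The second pair is matched in the sense of Gastpar, Rimoldi and Vetterli [6], but only when entanglement is available. It comes from a general construction in which a gap of $o(n^{-1/2})$ forces a nearly perfect strategy for a nonlocal game. It follows that the exponent of convergence with entanglement is uncomputable, although the limit has a single-letter formula.

The closest earlier results concern other criteria. Entanglement helps in zero-error channel and source-channel coding [8], [9], where the one-shot problem is undecidable [10]. Those effects rest on zeros of the channel, and our channels have none. Games were embedded in multiple access channels in [5]. The linear programming relaxation of JSCC in [11] is the non-signaling problem, and classically matched pairs gain nothing from it [12]. For channel conversion at fixed error, Oufkir and Berta [13] separate shared randomness from non-signaling assistance at second order. We know of no earlier study of the orders of $\Delta_n^{\rm E}$ and $\Delta_n^{\rm NS}$.

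Section II states the results and outlines the method, and Section III collects two tools. Sections IV and V prove the lower bounds for the binary problem and for pairs built from games. Section VI treats non-signaling codes, and Section VII discusses what remains open.

## II. Main Results and Outline of the Method

Logarithms are natural, and sums of bits are modulo 2. We write $h$ for the binary entropy function, $|\cdot|$ for Hamming weight, and
$$a*b=a(1-b)+b(1-a),\qquad R(t)=\log2-h(t),\qquad g(t)=(1-2t)h'(t).$$
The function $g$ is positive and decreasing on $(0,1/2)$, and $g(0^+)=\infty$.

### A. The Binary Problem

In the *binary problem* the source is $\mathrm{Ber}(1/2)$, the channel is $\mathrm{BSC}(\delta)$ with $0<\delta<1/2$, and $d$ is Hamming distortion. We assume $\rho R(\delta)<\log 2$, so that $D=D_\infty\in(0,1/2)$ solves $R(D)=\rho R(\delta)$. For $0<q<1/2$, let $\xi_q\in(\delta,1/2)$ solve $\rho R(\xi_q)=R(q*D)$, and put
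$$\kappa(\rho,\delta)=\sup_{0<q<1/2}\left[\frac{g(\xi_q)}{g(\delta)}-\frac{g(q*D)}{g(D)}\right].\tag{1}$$

**Theorem 1.** In the binary problem with $\rho>1$, we have $\kappa(\rho,\delta)>0$ and
$$\liminf_{n\to\infty}\sqrt n\,\Delta_n^{\rm E}\ \ge\ \frac{\kappa(\rho,\delta)}{2\sqrt e}\cdot\frac{\rho\,h'(\delta)}{h'(D)}\sqrt{\delta(1-\delta)} .$$

### B. Pairs Built from Constraint Systems

A *constraint system* $\mathsf G$ has a finite set $\mathcal V$ of binary variables and a set $\mathcal L$ of $M$ constraints. Constraint $\ell$ has a scope $N_\ell\subset\mathcal V$ of size $r$ and a nonempty set $\mathcal F_\ell\subset\{0,1\}^{N_\ell}$ of allowed assignments. We call $\mathsf G$ *regular* if:

* every variable lies in exactly $k\ge2$ scopes;
* the constraint-variable incidence graph is connected;
* every $\mathcal F_\ell$ is closed under complementing all bits.

In the associated game [16], one player receives a uniform $\ell$ and answers $\phi\in\mathcal F_\ell$. The other receives a uniform $v\in N_\ell$ and answers a bit $b$. They win if $b=\phi_v$. Let $\omega^{\rm C}$ and $\omega^{\rm E}$ be the suprema of the winning probability over classical and over finite-dimensional entangled strategies.

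**Definition 1.** For a regular $\mathsf G$ and $0<\zeta<1$, the *$(\mathsf G,\zeta)$ pair* has $\rho=1$ and is defined as follows.

*Channel.* The inputs are the pairs $(\ell,\phi)$ with $\phi\in\mathcal F_\ell$. The channel first forms a triple $(T,V,O)$. With probability $1-\zeta$, it takes $T=\ell$, $V$ uniform on $N_\ell$, and $O=\phi_V$. With probability $\zeta$, it takes a uniform element of
$$\mathcal Y_1=\{(t,v,b):t\in\mathcal L,\ v\in N_t,\ b\in\{0,1\}\}.$$
Independently, with probability $1/2$, it then deletes the *tag* $T$, leaving an element of $\mathcal Y_0=\mathcal V\times\{0,1\}$.

*Source.* $S=(L,A)$ is uniform on $\mathcal L\times\{0,1\}$. The reproduction alphabet is $\mathcal Y_0\cup\mathcal Y_1$, and $d(s,\hat s)=-\log P^*(s|\hat s)$, where
$$P^*(\ell,a|\hat s)=\frac{\zeta}{2M}+(1-\zeta)\mathbb 1\{a=b\}\cdot\begin{cases}\mathbb 1\{\ell=t\},&\hat s=(t,v,b),\\ \frac1k\mathbb 1\{v\in N_\ell\},&\hat s=(v,b).\end{cases}$$

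All transition probabilities are positive. The source and the distortion do not depend on the sets $\mathcal F_\ell$.

**Theorem 2.** Consider the $(\mathsf G,\zeta)$ pair, and let $\mathsf R\in\{\mathrm C,\mathrm E\}$.

(a) $\Delta_n^{\rm NS}=0$ for all $n$. If $\omega^{\mathsf R}=1$, then also $\Delta_n^{\mathsf R}=0$ for all $n$.

(b) For every rational $\epsilon\in(0,1)$ there is a rational $\zeta_0>0$, computable from $(M,r,k,\epsilon)$, such that if $\zeta\le\zeta_0$ and $\omega^{\mathsf R}\le1-\epsilon$, then $\liminf_n\sqrt n\,\Delta_n^{\mathsf R}>0$.

**Corollary 1.** There are a uniform source on 10 letters, a finite distortion measure, and a strictly positive channel with 40 inputs and 60 outputs, for which $\Delta_n^{\rm C}=\Omega(n^{-1/2})$ at $\rho=1$, while a code of blocklength one that uses three EPR pairs attains $D_\infty$.

**Corollary 2.** Consider pairs with $\rho=1$, a uniform source, a strictly positive rational channel, and distortions that are logarithms of rational numbers. Suppose it is promised that either $\Delta_n^{\rm E}=0$ for all $n$, or $\liminf_n\sqrt n\,\Delta^{\rm E}_n>0$. No algorithm decides which case holds.

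### C. Non-Signaling Codes

Let $R_S$ be the rate-distortion function of the source, and let $D_{\min}=\mathbb E\min_{\hat s}d(S,\hat s)$.

**Theorem 3.** If $0<\rho C<R_S(D_{\min})$, then $\Delta_n^{\rm NS}=O(\log n/n)$. If moreover all entries of $W$ are positive, then $\Delta_n^{\rm NS}=O(1/n)$. In the binary problem with $\rho\ne1$, $\Delta_n^{\rm NS}=\Theta(1/n)$.

Thus no converse that is valid for non-signaling codes can prove the bound of [1].

### D. Outline of the Lower Bounds

We keep the plan of [1], which builds on Reznic, Feder and Zamir [7]. The code is run over two channels at distance $\Theta(n^{-1/2})$, and we compare what the two receivers know about a noisy copy $U$ of source bits. The two receivers are alternative experiments, so the quantum system $B$ never has to be copied.

For Theorem 1, a change of measure replaces the spherical noise of [1], and Mrs. Gerber's Lemma is applied with $B$ in the conditioning.

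Theorem 2 uses the comparison differently. For small $\zeta$, a good code conveys the bits $A^n$ almost losslessly, so $\sqrt n$ further tags tell the receiver little about $U^n$. We deduce that an observer holding $U^n$, $B$ and all the other channel outputs can predict the bit sent at a random position, yet knows almost nothing about the constraint used there. Such an observer is a good second player in the game.

## III. Two Tools

### A. The Gap as a Divergence

Let $P_X$ achieve capacity, with output law $P_Y$, and let $\imath(x;y)=\log\frac{W(y|x)}{P_Y(y)}$, extended additively. Given a code, put
$$\pi=P_S^m(s^m)\,P_Y^n(y^n)\,\mathsf K(x^n,\hat s^m|s^m,y^n),$$
so that $P=e^{\imath}\pi$. By the non-signaling property, $S^m$ is independent of $(Y^n,\hat S^m)$ under $\pi$. Hence
$$I(S^m;\hat S^m)\le\mathrm{KL}(P\|\pi)=\mathbb E\,\imath\le nC,$$
which shows that $\Delta_n^{\rm NS}\ge0$.

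The pairs of Theorems 1 and 2 satisfy the following condition.

**(H)** $W$ is strictly positive, $\mathrm{KL}(W(\cdot|x)\|P_Y)=C$ for every $x$, and for some channel $P^*(s|\hat s)$ and some $\lambda>0$,
$$\jmath(s;\hat s):=\log\frac{P^*(s|\hat s)}{P_S(s)}=\rho C-\lambda\big(d(s,\hat s)-D_\infty\big).$$

**Lemma 1.** Assume (H). For a code of distortion $D_\infty+\Delta$, let $F=\imath(X^n;Y^n)-\jmath(S^m;\hat S^m)$. Then $P'=e^{-F}P$ is a probability law, under which $S^m$ is obtained from $\hat S^m$ through the memoryless channel $P^*$. Moreover,
$$\mathbb EF=\mathrm{KL}(P\|P')=\lambda m\Delta,\qquad \mathbb EF_+\le\mathbb EF+1 .$$

*Proof.* We have $P'=e^{\jmath}\pi$, and $S^m$ is independent of $\hat S^m$ under $\pi$. This gives the first claim. Condition (H) gives $\mathbb E\,\imath=nC$ and $\mathbb E\,\jmath=nC-\lambda m\Delta$. Finally, $\mathbb EF_-\le\mathbb Ee^{-F}=1$. ∎

### B. Mrs. Gerber's Lemma with a Quantum Observer

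Entropies that involve $B$ are von Neumann entropies, evaluated before the decoder measures. We use the chain rule, data processing and Pinsker's inequality for them freely. Note that $B$ alone is independent of the source.

The next lemma follows from the classical one [14] and Frenkel's integral formula [15], and we do not claim it as new. Appendix A gives a direct proof.

**Lemma 2.** Let $X^n$ be classical bits and $\Omega$ a finite-dimensional quantum system. Let $Z^n\sim\mathrm{Ber}(\tau)^{n}$ be independent of both, with $\tau\le1/2$. For every $0<p<1/2$,
$$H(X^n+Z^n|\Omega)\ \ge\ nh(\tau*p)+\frac{g(\tau*p)}{g(p)}\big(H(X^n|\Omega)-nh(p)\big).$$

We will also use the tangent bound, valid for all $t\in[0,1]$ by concavity:
$$h(q*t)\le h(q*p)+\frac{g(q*p)}{g(p)}\,h'(p)(t-p).\tag{2}$$

## IV. Proof of Theorem 1

Condition (H) holds with $P^*=\mathrm{BSC}(D)$ and $\lambda=h'(D)$. Writing $Z^n$ for the channel noise,
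$$F=h'(D)\big(|S^m+\hat S^m|-mD\big)-h'(\delta)\big(|Z^n|-n\delta\big).\tag{3}$$
Fix an entanglement-assisted code and $q\in(0,1/2)$. Put $\xi=\xi_q$ and $\mu=g(q*D)/g(D)\in(0,1)$. Let $U$ be the source plus independent $\mathrm{Ber}(q)^m$ noise. We omit length superscripts. Implied constants depend only on $(\rho,\delta,q)$.

### A. The Two Receivers

Let $\delta_1=\delta-\sqrt{\delta(1-\delta)/n}$, and define $\tau$ by $\delta_1*\tau=\delta$. Let $Z_1$ be $\mathrm{Ber}(\delta_1)^n$ conditioned on $|Z_1|\ge n\delta_1$, an event of probability $\alpha_n\to1/2$. Let $Z_2$ be $Z_1$ plus independent $\mathrm{Ber}(\tau)^n$ noise.

Relative to $\mathrm{Ber}(\delta)^n$, the law of $Z_2$ has density at most $1/\alpha_n$. The density of $Z_1$ decreases with the weight on its support. Both densities are therefore at most
$$\Lambda_n=\alpha_n^{-1}e^{n\,\mathrm{KL}(\mathrm{Ber}(\delta_1)\|\mathrm{Ber}(\delta))}\longrightarrow 2\sqrt e .$$
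Let $w_i=\mathbb E|Z_i|-n\delta$. Then $w_1=O(\sqrt n)$ and
$$w_2-w_1=\tau(n-2\mathbb E|Z_1|)=n\tau(1-2\delta)+O(1).\tag{4}$$
The density bound also gives
$$H(Z_1)\ge nh(\delta)+h'(\delta)w_1-\log\Lambda_n.\tag{5}$$

Let $Y_i=X+Z_i$, and let $D_i$ be the distortion when the decoder is applied to $Y_i$. Put $\bar f=\Lambda_n(\mathbb EF+1)$. By Lemma 1, the mean of $F$ under noise $Z_i$ is at most $\Lambda_n\mathbb EF_+\le\bar f$. By (3), this says that
$$mh'(D)(D_i-D)\le\bar f+h'(\delta)w_i,\qquad i=1,2.\tag{6}$$

We will prove that
$$\bar f\ \ge\ \sqrt{n\delta(1-\delta)}\;h'(\delta)\left[\frac{g(\xi)}{g(\delta)}-\mu\right]-O(1).\tag{7}$$
The bracket is at most 1, so we may assume $\bar f=O(\sqrt n)$.

### B. Comparing the Receivers

For the weak receiver, data processing, (2) and (6) give
$$I(U;Y_2B)\ge mR(q*D_2)\ge nR(\xi)-\mu\big(\bar f+h'(\delta)w_2\big).\tag{8}$$

For the strong receiver, Fano's inequality gives
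$$H(S|Y_1B)\le mh(D_1)\le mh(D)+mh'(D)(D_1-D).$$
Since $B$ is independent of $(S,U)$, Lemma 2 and (6) yield
$$\begin{aligned}I(S;Y_1|UB)&=H(U|Y_1B)-H(S|Y_1B)\\&\ge m\big[h(q*D)-h(D)\big]-(1-\mu)\big(H(S|Y_1B)-mh(D)\big)\\&\ge n\big[h(\xi)-h(\delta)\big]-(1-\mu)\big(\bar f+h'(\delta)w_1\big).\end{aligned}$$
Also $H(Y_1|SUB)\ge H(Y_1|XSUB)=H(Z_1)$. Adding (5), we get
$$H(Y_1|UB)\ge nh(\xi)+a,\qquad a=\mu h'(\delta)w_1-(1-\mu)\bar f-\log\Lambda_n=O(\sqrt n).$$

Now apply Lemma 2 to the passage from $Y_1$ to $Y_2$, with $\Omega=UB$ and $p=\xi$. Since $\tau=O(n^{-1/2})$,
$$H(Y_2|UB)\ge nh(\tau*\xi)+\big(1-O(\tau)\big)a\ge nh(\xi)+n\tau g(\xi)+a-O(1).$$
Hence
$$I(U;Y_2B)=I(U;Y_2|B)\le nR(\xi)-n\tau g(\xi)-a+O(1).$$
Comparing this with (8) and using (4), we obtain
$$\bar f\ge n\tau\big[g(\xi)-\mu g(\delta)\big]-O(1).$$
This is (7), because $n\tau g(\delta)=\sqrt{n\delta(1-\delta)}\,h'(\delta)+O(1)$. The bound of the theorem follows from $\mathbb EF=mh'(D)\Delta$ by taking the supremum over $q$.

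### C. Positivity of the Constant

With $\theta=1-2t$,
$$R(t)=\sum_{j\ge1}\frac{\theta^{2j}}{2j(2j-1)},\qquad g(t)=\sum_{j\ge1}4j\,\frac{\theta^{2j}}{2j(2j-1)} .$$
So $G=g/R$ is the mean of $4j$ in an exponential family with parameter $\log\theta$. It is therefore strictly decreasing in $t$, and it tends to 4 as $t\to1/2$. The bracket in (1) equals
$$\frac{R(q*D)}{R(D)}\left[\frac{G(\xi_q)}{G(\delta)}-\frac{G(q*D)}{G(D)}\right].$$
As $q\to1/2$, the last factor tends to $4/G(\delta)-4/G(D)$. This is positive, since $\rho>1$ means $D<\delta$. ∎

## V. Proof of Theorem 2 and Its Corollaries

### A. The Limit and Its Attainment

Let $P_Y$ be the equal mixture of the uniform laws on $\mathcal Y_0$ and $\mathcal Y_1$. It is the output law when $\ell$ is uniform and $\phi$ is uniform on $\mathcal F_\ell$, because $\mathcal F_\ell$ is closed under complement.

The conditional mean of $\imath$ is the same for all inputs. Call it $C_1$ when the tag is kept and $C_0$ when it is deleted. Thus $P_Y$ is the capacity-achieving output law, and
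$$C=\frac{C_0+C_1}{2},\qquad C_1-C_0=\log k-H(T|V,O,X)\le\log k .$$

Define the *ideal test channel* by applying the channel mechanism to $\ell=L$, with $A$ in place of $\phi_V$. Its mutual information is $C$ and its backward channel is $P^*$. Every test channel satisfies $\mathbb E\,d\ge H(S|\hat S)$, and the ideal one does so with equality. Hence $D_\infty=\log(2M)-C$, and (H) holds with $\lambda=1$.

For part (a), take a strategy for the game and apply it to each letter. The encoder submits $L$, obtains $\phi$, and sends $(L,\phi+A\mathbf 1)$. The decoder submits $V$, obtains $b$, and outputs the received symbol with $O$ replaced by $O+b$. This realizes the ideal test channel up to a total variation error no larger than the losing probability.

A perfect non-signaling strategy always exists. Draw $\phi$ uniformly from $\mathcal F_\ell$, and let $b=\phi_v$ if $v\in N_\ell$ and $b$ be an independent uniform bit otherwise. This proves (a).

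### B. A Two-Receiver Inequality

Fix an entanglement-assisted code. Let $J\subset[n]$ be the set of positions that keep their tags. It is uniform, and independent of the source, the inputs, the triples and $B$.

For a fixed set $J$, write $Y_J$ for the corresponding channel output, and put
$$e(J)=\mathbb E[F|J],\quad C_J=|J|C_1+(n-|J|)C_0,\quad h_J=n\log(2|\mathcal V|)+|J|\log k .$$
Here $h_J$ is the logarithm of the number of possible values of $Y_J$.

Let $U$ be $A^n$ plus independent $\mathrm{Ber}(q)^n$ noise, where $0<q<1/2$. Put
$$p=\zeta/2,\qquad \mu=\frac{g(q*p)}{g(p)},\qquad \Theta_J=h_J-H(Y_J|UB).$$

**Lemma 3.** We have $e(J)\ge0$ and $\Theta_J\ge I(U;Y_JB)$. For $J\subset J'$,
$$\Theta_{J'}-\Theta_J\le\mu\,|J'\setminus J|\log k+e(J)+e(J').$$

*Proof.* Since $H(Y_J|SB)\ge H(Y_J|X)=h_J-C_J$,
$$\big[h_J-H(Y_J|B)\big]+I(S;Y_JB)\le C_J .\tag{9}$$
The bracket is nonnegative and equals $\Theta_J-I(U;Y_JB)$. By data processing,
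$$I(S;Y_JB)\ge\mathbb E[\jmath\,|J]=C_J-e(J).$$
Therefore
$$0\le\Theta_J-I(U;Y_JB)\le e(J).\tag{10}$$

Let $\hat A$ be the string of bit components of the reproduction. Let $p_J$ be its bit error rate against $A$, given $J$. The marginal $P^*(a|\hat s)$ is a $\mathrm{BSC}(p)$ from the bit component of $\hat s$, so
$$u_J:=\mathbb E[-\log P^*(A|\hat S)\,|J]=nh(p)+nh'(p)(p_J-p).$$
By (2) and Lemma 2, respectively,
$$\begin{aligned}H(U|Y_JB)&\le nh(q*p_J)\le nh(q*p)+\mu\big(u_J-nh(p)\big),\\H(U|Y_{J'}B)&\ge nh(q*p)+\mu\big(H(A|Y_{J'}B)-nh(p)\big).\end{aligned}$$
Subtracting gives
$$I(U;Y_{J'}B)-I(U;Y_JB)\le\mu\big(u_J-H(A|Y_{J'}B)\big).\tag{11}$$

A receiver holding $Y_{J'}$ can delete tags and run the decoder on $Y_J$. Together with (9) for $J'$, this gives
$$\begin{aligned}H(A|Y_{J'}B)&=H(S|Y_{J'}B)-H(L|A\,Y_{J'}B)\\&\ge n\log(2M)-C_{J'}-\mathbb E[-\log P^*(L|A,\hat S)\,|J].\end{aligned}$$
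The last expectation and $u_J$ add up to
$$\mathbb E[d(S,\hat S)|J]=n\log(2M)-C_J+e(J).$$
So the right side of (11) is at most $\mu\big(C_{J'}-C_J+e(J)\big)$. The lemma follows from (10), $\mu\le1$ and $C_1-C_0\le\log k$. ∎

### C. From a Good Code to a Single Letter

Given $\epsilon$, put $\eta=\big(\epsilon/(9M^2r)\big)^2$. Choose a rational $q\le1/4$ with $h(2q)\le\eta/2$. Then choose a rational $\zeta_0\le\min(q,\eta)$ with
$$\frac{g(q)\log k}{g(\zeta_0/2)}\le\frac{\eta}{6} .$$
These choices are effective. For every $\zeta\le\zeta_0$ they give $\mu\log k\le\eta/6$.

**Lemma 4.** Let $\zeta\le\zeta_0$. There is $c>0$ such that the following holds for all large $n$. If an entanglement-assisted code has $\Delta\le c/\sqrt n$, then there is a joint state of a single channel input $X$ and a finite-dimensional system $\Omega$ for which the triple generated from $X$ satisfies
$$H(T|V,O,\Omega)\ge\log k-\eta,\qquad H(V,O|\Omega)\le\log|\mathcal V|+\eta .\tag{12}$$
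If the code is unassisted, then $\Omega$ is classical.

*Proof.* By Lemma 1, $\mathbb E\,e(J)=n\Delta\le c\sqrt n$. For $j\notin J$ put
$$\gamma_j(J)=\log k-H(T_j|Y_JUB)\in[0,\log k],\qquad\gamma(J)=\frac1n\sum_{j\notin J}\gamma_j(J).$$
By subadditivity of conditional entropy,
$$\Theta_{J'}-\Theta_J=|J'\setminus J|\log k-H(T_{J'\setminus J}|Y_JUB)\ge\sum_{j\in J'\setminus J}\gamma_j(J).$$

Fix $K$ with $\log k/(4K^2)\le\eta/6$, and let $s=\lceil\sqrt n\rceil$. On the event $|J|\le n/2+K\sqrt n$, form $J'$ by adding $s$ uniformly chosen new positions to $J$. On this event, Lemma 3 gives
$$s\gamma(J)\le\mu s\log k+e(J)+\mathbb E[e(J')|J].$$
The probability that the event occurs and $J'$ equals a given set of size $i+s$ is at most
$$2^{-n}\max_{i\le n/2+K\sqrt n}\binom ni\Big/\binom n{i+s}\le2^{-n}\big(1+O(n^{-1/2})\big)^s\le K'2^{-n},$$
where $K'$ depends only on $K$. By Chebyshev's inequality, the event fails with probability at most $1/(4K^2)$. Since $e\ge0$,
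$$\mathbb E\gamma(J)\le\eta/6+\eta/6+(1+K')c .$$
We take $c=\eta/(6(1+K'))$, so that $\mathbb E\gamma(J)\le\eta/2$.

Let $j$ be uniform on $[n]$. Let $(X,T,V,O)$ be the input and the triple at position $j$. Let $\Omega$ consist of $j$, $U$, $B$ and the channel outputs at all other positions. Given $X$, the triple is independent of $\Omega$. The event $j\in J$ has probability $1/2$ and is independent of all of these. Hence
$$\log k-H(T|V,O,\Omega)=2\,\mathbb E\gamma(J)\le\eta,$$
which is the first claim.

For the second, the chain rule gives
$$\tfrac1n\mathbb E\,H(Y_J|UB)\ge H(V,O|\Omega)+\tfrac12H(T|V,O,\Omega).$$
Together with the first claim, this implies
$$\tfrac1n\mathbb E\,\Theta_J\le\log(2|\mathcal V|)-H(V,O|\Omega)+\eta/2.\tag{13}$$

Let $\bar p=\mathbb E\,p_J$. Under the law $P'$ of Lemma 1, $A+\hat A$ is $\mathrm{Ber}(p)^n$. Thus
$$n\,\mathrm{KL}\big(\mathrm{Ber}(\bar p)\|\mathrm{Ber}(p)\big)\le\mathrm{KL}(P\|P')\le c\sqrt n .$$
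Since $p\le q/2$, we have $\bar p\le q$ for large $n$. Therefore
$$\tfrac1n\mathbb E\,\Theta_J\ge\tfrac1n\mathbb E\,I(U;Y_JB)\ge R(q*\bar p)\ge\log2-\eta/2 .$$
Combining this with (13) proves the second claim. ∎

### D. From a Single Letter to a Strategy

We use three standard facts about a classical variable $V$ and a system $\Omega$, whose joint state has unnormalized blocks $\sigma_v$.

1. If $\sigma_v\preceq\Sigma$ for all $v$, then $H(V|\Omega)\ge-\log\operatorname{tr}\Sigma$.
2. Some measurement of $\Omega$ guesses $V$ with probability at least $e^{-H(V|\Omega)}$.
3. The holder of a purification of $\sum_v\sigma_v$ has a measurement whose outcome $v$ leaves $\Omega$ in the unnormalized state $\sigma_v$.

The first two say that conditional entropy dominates conditional min-entropy [19]. The third is the steering theorem [20].

**Lemma 5.** If (12) holds and $\zeta\le\eta\le1/2$, then $\omega^{\rm E}\ge1-8M^2r\sqrt\eta$. If $\Omega$ is classical, the same bound holds for $\omega^{\rm C}$.

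*Proof.* Let $\sigma_{\ell,\phi}/M$ be the block of $X=(\ell,\phi)$. Put
$$\sigma_\ell=\sum_\phi\sigma_{\ell,\phi},\qquad\bar\sigma=\frac1M\sum_\ell\sigma_\ell,$$
$$\sigma'_\ell=(1-\zeta)\sigma_\ell+\zeta\bar\sigma,\qquad\sigma''_v=\frac1k\sum_{\ell:\,v\in N_\ell}\sigma'_\ell .$$
The block of $(T,V)=(\ell,v)$ is $\sigma'_\ell/(Mr)$. The relative entropy of this state from the state with blocks $\sigma''_v/(Mr)$ equals $\log k-H(T|V,\Omega)$, which is at most $\eta$. By Pinsker's inequality,
$$\sum_{\ell}\sum_{v\in N_\ell}\|\sigma'_\ell-\sigma''_v\|_1\le Mr\sqrt{2\eta}.$$
Any two constraints are joined by a simple path in the incidence graph. Summing along it,
$$\|\sigma_\ell-\sigma_{\ell'}\|_1\le\frac{Mr\sqrt{2\eta}}{1-\zeta}\le3Mr\sqrt\eta .$$
Hence the operator $\Sigma=\bar\sigma+\sum_\ell(\sigma_\ell-\bar\sigma)_+$ dominates $\bar\sigma$ and every $\sigma_\ell$, and
$$\operatorname{tr}\Sigma\le1+\nu,\qquad\nu=3M^2r\sqrt\eta .$$

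The block of $V=v$ is $\sigma''_v/|\mathcal V|\preceq\Sigma/|\mathcal V|$. By fact 1, $H(V|\Omega)\ge\log|\mathcal V|-\nu$. Then (12) gives $H(O|V,\Omega)\le\eta+\nu$.

By fact 2, there are measurements $\{\mathsf D_{b|v}\}$ that guess $O$ with probability at least $1-\eta-\nu$. That probability equals $(1-\zeta)w+\zeta/2$, where
$$w=\frac1{Mr}\sum_{\ell,\phi}\sum_{v\in N_\ell}\operatorname{tr}\big(\sigma_{\ell,\phi}\mathsf D_{\phi_v|v}\big).$$
So $w\ge1-2\eta-\nu$.

Let the players share a purification of $\Sigma/\operatorname{tr}\Sigma$. On question $\ell$, the first player uses fact 3 to prepare the states $\sigma_{\ell,\phi}/\operatorname{tr}\Sigma$, assigning the remainder $(\Sigma-\sigma_\ell)/\operatorname{tr}\Sigma$ to an arbitrary allowed answer. The second player measures $\{\mathsf D_{b|v}\}$. They win with probability at least
$$\frac{w}{1+\nu}\ge1-2\eta-2\nu\ge1-8M^2r\sqrt\eta .$$
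If $\Omega$ is classical, all these operators can be taken diagonal, and shared randomness suffices. ∎

With our choice of $\eta$, Lemmas 4 and 5 show that a code of class $\mathsf R$ with large $n$ and $\Delta\le c/\sqrt n$ forces $\omega^{\mathsf R}\ge1-8\epsilon/9$. This contradicts $\omega^{\mathsf R}\le1-\epsilon$, and part (b) of Theorem 2 follows. ∎

### E. The Corollaries

*Proof of Corollary 1.* Take Mermin's pentagram [17]. The variables are the 10 edges of $K_5$. Each vertex prescribes the parity of its four edges: even at four vertices and odd at the fifth. This system is regular, with $M=5$, $r=4$, $k=2$ and $|\mathcal F_\ell|=8$, which gives the stated alphabet sizes.

Summing the five parities shows that every assignment violates a constraint, so $\omega^{\rm C}\le19/20$. Mermin's three-qubit observables give a perfect strategy with three EPR pairs [16], [17]. Apply Theorem 2 with $\epsilon=1/20$, and use the code of Section V-A. ∎

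*Proof of Corollary 2.* Appendix B reduces the halting problem to distinguishing $\omega^{\rm E}=1$ from $\omega^{\rm E}\le1-\epsilon$, given a regular system and a rational $\epsilon$. Compute $\zeta_0$, form the $(\mathsf G,\zeta_0)$ pair, and apply Theorem 2. ∎

## VI. Non-Signaling Codes: Proof of Theorem 3

### A. Achievability

By assumption, $R_S$ has a finite slope $-\lambda<0$ at $D_\infty$. Let $Q$ be an optimal reproduction law there. The following code is a graded version of the hypothesis-testing code of Matthews [3].

For each $y^n$, divide $[0,1]$ into intervals of lengths $P_X^n(x^n)$, ordered by decreasing $W^n(y^n|x^n)$. For each $s^m$, divide it into intervals of lengths $Q^m(\hat s^m)$, ordered by increasing $d(s^m,\hat s^m)$. Draw one uniform point $\Gamma$, and output the two words whose intervals contain it. The marginals are always $P_X^n$ and $Q^m$, so the code is non-signaling.

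When the code is connected to the channel, $(X^n,Y^n)$ is i.i.d. with law $P_XW$ and is independent of $S^m$. Moreover,
$$\Gamma\le P_X^n\{x^n:\imath(x^n;Y^n)\ge\imath(X^n;Y^n)\}\le e^{-\imath(X^n;Y^n)-b_n}\tag{14}$$
with $b_n=0$, by Markov's inequality.

Call a word *typical* if every letter appears with at least half its expected frequency. Suppose that $W$ is strictly positive. Since $C>0$, the conditional variance of $\imath$ given a typical $Y^n$ is then $\Omega(n)$. By [4, Lemma 47], (14) holds for typical $Y^n$ with $b_n=\frac12\log n-O(1)$.

The total distortion is at most $z$ whenever
$$\Gamma\le\Pi(z):=Q^m\{\hat s^m:d(S^m,\hat s^m)\le z\}.$$
To estimate $\Pi$, let
$$\Psi(u)=\sum_{i=1}^m\log\sum_{\hat s}Q(\hat s)e^{-ud(S_i,\hat s)},\qquad\bar z=-\Psi'(\lambda).$$
The parametric form of the rate-distortion function gives
$$\mathbb E\bar z=mD_\infty,\qquad-\mathbb E\Psi(\lambda)=nC+\lambda mD_\infty .$$

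Since $R_S(D_\infty)>0$, some $d(s,\cdot)$ is nonconstant on the support of $Q$. So for typical $S^m$ we have $\Psi''=\Theta(m)$ near $\lambda$. For a small constant $c_0$ and $|z-\bar z|\le c_0m$, there is therefore a $u>0$ with $-\Psi'(u)=z$ and $|u-\lambda|=O(|z-\bar z|/m)$.

Tilt $Q^m$ by $e^{-ud}$. By the Berry–Esseen theorem, for a large constant $K_0$, the tilted law gives mass $\Omega(m^{-1/2})$ to distortions in $(z-K_0,z]$. Using this and then the convexity of $\Psi$, we find a constant $K$ such that
$$\begin{aligned}\log\Pi(z)&\ge\Psi(u)+uz-\tfrac12\log m-K\\&\ge\Psi(\lambda)+\lambda z-K\frac{(z-\bar z)^2}m-\tfrac12\log m-K.\end{aligned}\tag{15}$$

Put $z_0=-(\Psi(\lambda)+\imath(X^n;Y^n))/\lambda$ and $\Xi=z_0-\bar z$. Then $\mathbb Ez_0=mD_\infty$, and $\Xi$ is a zero-mean sum of $m+n$ bounded independent terms. Let
$$a=\frac{4K+2}{\lambda}\Big(\frac{\Xi^2}m+1+\big(\tfrac12\log m-b_n\big)_+\Big).$$
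Suppose that $S^m$ and $Y^n$ are typical and that $|\Xi|\le c_1m$, for a small enough constant $c_1$. For large $m$ we then have $|\Xi+a|\le c_0m$ and $2Ka/m\le\lambda/2$. Hence
$$\lambda a\ge K\frac{(\Xi+a)^2}{m}+\tfrac12\log m-b_n+K .$$
By (14) and (15), $\Gamma\le\Pi(z_0+a)$, so the distortion is at most $z_0+a$.

The excluded event has exponentially small probability, and all the quantities involved are $O(m)$. Since $\mathbb E\Xi^2=O(m)$,
$$m\Delta_n^{\rm NS}\le\mathbb Ea+o(1)=O\big(1+(\tfrac12\log m-b_n)_+\big).$$
This proves both upper bounds.

### B. Converse for the Binary Problem

Let $\rho\ne1$, so that $\alpha=h'(\delta)$ and $\beta=h'(D)$ differ. Suppose that $n\Delta\to0$ along some sequence of codes. By Lemma 1,
$$\mathbb E[F+e^{-F}-1]=\mathrm{KL}(P\|P')\to0 .$$
So $F\to0$ in probability under $P$, and by Pinsker's inequality also under $P'$.

Suppose $\alpha<\beta$. By (3), two consecutive values of $|Z^n|$ cannot both be compatible with $|F|<\frac12\min(\alpha,\beta-\alpha)$. Under $P$ the weight $|Z^n|$ is binomial, and a set containing no two consecutive integers has probability at most $\frac12+o(1)$. This is a contradiction.

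If $\alpha>\beta$, the same argument applies to $|S^m+\hat S^m|$, which is binomial under $P'$. Hence $\Delta_n^{\rm NS}=\Omega(1/n)$. ∎

## VII. Discussion: The Remaining Gaps

The proofs indicate why entanglement affects the two families differently. In Theorem 1 the quantum system is questioned about one bit at a time, and Appendix A shows that it then has the entropies of a classical observer. In Theorem 2 the channel selects one of several bits. Different selections may call for incompatible measurements, and no classical observer need exist.

Three questions remain.

* Our lower bounds on $\Delta_n^{\rm E}$ are a factor $\sqrt{\log n}$ below the gap of separate coding. We have not excluded that entanglement saves this factor in the binary problem.
* Theorem 1 does not cover $\rho<1$. There we prove only $\Delta_n^{\rm E}=\Omega(1/n)$, through Theorem 3.
* The level $\zeta_0$ in Theorem 2 is very small and depends on $\epsilon$. We do not know whether $\omega^{\rm E}<1$ forces a gap of order $n^{-1/2}$ for every fixed $\zeta\in(0,1)$.

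## Appendix A: Proof of Lemma 2

We start with one bit and use the eigenvalue counting behind [15]. Write the blocks of $X=0$ and $X=1$ as $\sigma+E$ and $\sigma-E$. Then $\operatorname{tr}\sigma=1/2$ and $-\sigma\preceq E\preceq\sigma$. With $x=1-2\tau$ and $\psi(u)=u\log u$,
$$\chi(x):=\log2-H(X+Z|\Omega)=\operatorname{tr}\big[\psi(\sigma+xE)+\psi(\sigma-xE)-2\psi(\sigma)\big].$$

Replace $\sigma$ by $\sigma+tI$ on the right. The result tends to 0 as $t\to\infty$. Its derivative in $t$ is $\sum_j\log(1-x^2u_j(t)^2)$, where $u_j(t)\in(-1,1)$ are the eigenvalues of $(\sigma+tI)^{-1/2}E(\sigma+tI)^{-1/2}$.

By Sylvester's law of inertia, for $u>0$ the number of $j$ with $\pm u_j(t)>u$ equals the number of eigenvalues of $\pm E/u-\sigma$ that exceed $t$. Integrating over $t$ gives
$$\chi(x)=\int_0^1\frac{2x^2u}{1-x^2u^2}\,\Phi(1/u)\,du,\qquad\Phi(z)=\sum_\pm\operatorname{tr}(\pm zE-\sigma)_+ .\tag{16}$$

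The function $\Phi$ is convex, vanishes on $[0,1]$, and satisfies
$$z\|E\|_1-\tfrac12\le\Phi(z)\le z\|E\|_1 .$$
Thus $\Phi(z)=\int(z-y)_+\,d\nu(y)$ for a measure $\nu$ on $[1,\infty)$ with $\int y\,d\nu\le\frac12$. Transport the measure $2y\,d\nu(y)$ by $\theta=1/y$, and put any missing mass at $\theta=0$. This gives a random $\theta\in[0,1]$ with
$$\Phi(z)=\mathbb E\,\tfrac12(z\theta-1)_+ .$$

Now $\frac12(z\theta-1)_+$ is the function $\Phi$ of a uniform bit observed through $\mathrm{BSC}(\frac{1-\theta}2)$. Since (16) is linear in $\Phi$,
$$H(X+Z|\Omega)=\mathbb E\,h\big(\tau*\tfrac{1-\theta}2\big)\qquad\text{for all }\tau\in[0,1/2].$$
The function $\varphi(t)=h(\tau*h^{-1}(t))$ is convex [14]. Therefore $H(X+Z|\Omega)\ge\varphi(H(X|\Omega))$.

For $n$ bits, the chain rule, data processing and convexity give
$$H(X^n+Z^n|\Omega)\ge\sum_jH(X_j+Z_j|X^{j-1}\Omega)\ge n\varphi\big(H(X^n|\Omega)/n\big).$$
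Finally, bound $\varphi$ below by its tangent at $h(p)$, whose slope is $g(\tau*p)/g(p)$. ∎

## Appendix B: From the Halting Problem to Regular Systems

We use $\mathrm{MIP}^*=\mathrm{RE}$ in the following form [18, Sec. 12]. From a Turing machine one can compute a finite two-player game with these properties.

* If the machine does not halt, the entangled value of the game is at most $1/2$.
* If it halts, the game has a perfect finite-dimensional strategy that is projective, consistent and commuting. This means that the measurements are projective, that each measurement operator acts on the shared state in the same way from either side, and that the operators for questions $x$ and $y$ commute whenever $(x,y)$ can be asked.

The passage from such games to constraint systems is known [21]. We give the version needed for regularity.

Encode answers as strings of $p$ bits. We may assume that every possible question pair has an accepted answer pair, since otherwise the machine is known not to halt.

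*Construction.* Introduce $p$ variables for each question of each player that can be asked, and one further variable $v_0$. For each possible pair $(x,y)$, introduce a constraint on $v_0$ and the variables of $x$ and $y$. It allows the assignments $(c,\,a+c\mathbf 1,\,b+c\mathbf 1)$, where $c\in\{0,1\}$ and $(a,b)$ is accepted. The scopes have size $r=2p+1$.

Let $k$ exceed the largest variable degree, and take $r$ disjoint copies of this system. For each variable $v$, add $k-\deg v$ constraints that allow every assignment to the $r$ copies of $v$. The resulting system is regular. Let $M$ be its number of constraints, and put
$$\epsilon=\frac{1}{20(p+1)^2\,4^{p+1}Mr}.$$

*Completeness.* Suppose the machine halts. Both players set $v_0=0$, treat all copies alike, and obtain the values of the other variables from the measurements of the perfect strategy. Commutation lets the first player measure for $x$ and $y$ together. Consistency makes the two players agree and makes the first player's assignment allowed. So $\omega^{\rm E}=1$.

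*Soundness.* Suppose some strategy wins with probability above $1-\epsilon$. We may take its state $\Upsilon$ to be pure and its measurements to be projective. It loses on each constraint-variable pair with probability at most $\epsilon_0=Mr\epsilon$. We work in one copy of the system.

Let $\alpha$ be an assignment to $v_0$ and the variables of one question. For a constraint $\ell$ involving that question, let $\Pi^\ell_\alpha$ be the first player's projection onto answers that agree with $\alpha$. Let $K_\alpha$ be the product, in a fixed order, of the second player's $p+1$ projections for the bits of $\alpha$. Replacing one projection at a time gives
$$\|(K_\alpha-\Pi_\alpha^\ell)\Upsilon\|\le(p+1)\sqrt{\epsilon_0}.\tag{17}$$

Now play the original game as follows. On question $x$, the first player measures $\{\Pi_\alpha^{\ell(x)}\}$ for a fixed constraint $\ell(x)$ involving $x$. On question $y$, the second measures the $p+1$ variables in sequence and obtains $\beta$. Each player adds its own value of $v_0$ to its other bits and answers with the result.

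For $\ell=(x,y)$, three applications of (17) give
$$\big\|\Pi_\alpha^{\ell(x)}K_\beta\Upsilon-\Pi^\ell_\alpha\Pi^\ell_\beta\Upsilon\big\|\le3(p+1)\sqrt{\epsilon_0}.$$
If $(\alpha,\beta)$ leads to a rejected answer pair, then $\Pi^\ell_\alpha\Pi^\ell_\beta=0$. So the players lose with probability at most
$$9(p+1)^2\,4^{p+1}\epsilon_0<\tfrac12,$$
and the machine must halt. Hence $\omega^{\rm E}\le1-\epsilon$ whenever it does not halt. ∎
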